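\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\begin{document}

\title{Study of the Difference Coarray of IMISC Arrays Based on a Reflection Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the formula of Shi, Li and de Lamare for the consecutive part of the difference coarray of the improved maximum inter-element spacing constraint (IMISC) array. The array is written as a backbone of odd length $T$ together with two copies of one uniform linear array. This exhibits a set of lags that is invariant under the reflection $n\mapsto T-n$. After reflecting if necessary, every integer in $[0,T]$ is located in a backbone gap and read off from one of the two ends of that gap. The first hole is located as well, so the number of uniform degrees of freedom is determined exactly. The proof is self-contained and covers every admissible number of sensors.
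\end{abstract}
\begin{IEEEkeywords}
Difference coarray, uniform degrees of freedom, sparse array, IMISC array, sparse ruler.
\end{IEEEkeywords}

\section{Introduction}
A sparse array (SA) can resolve more uncorrelated sources than it has sensors, because its covariance matrix supplies a measurement at every lag of its difference coarray (DCA). The usual figure of merit is the number of consecutive lags around the origin, known as the uniform degrees of freedom (uDOF). Minimum redundancy arrays~\cite{MRA}, nested arrays~\cite{NESTED}, coprime arrays~\cite{COPRIME} and maximum inter-element spacing (IES) constraint (MISC) arrays~\cite{MISC} all exploit this fact.

Shi, Li and de Lamare~\cite{IMISC} introduced the improved MISC (IMISC) array. Their main result is a closed form for the consecutive part of its DCA, which gives about $2Q^2/3$ uDOF from $Q$ sensors. Their proof splits the array into six uniform linear arrays (ULAs), lists fourteen cross-difference sets, and states that three unions of difference sets cover three ranges of lags. The verification of these coverings is left to the reader, and the first hole is not discussed. This is the only earlier proof for IMISC known to us. The same method was later applied to an enhanced MISC array~\cite{EMISC}.

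Arrays of similar shape are known as sparse rulers, beginning with those of Wichmann~\cite{Wichmann}. A hole-free array of Linebarger, Sudborough and Tollis~\cite{LST}, as tabulated in~\cite[Table~I]{Zhang}, differs from IMISC in one sensor, and further relatives are constructed in~\cite{Zhang}. The argument closest to ours is that of Saarela and Vanhatalo~\cite[Theorem~5]{SV} for Wichmann rulers. They pass from each lag to the next by two moves at the ends of the ruler and eight rewriting identities. Two ingredients used below have counterparts in their work: letting an end block overlap the rest of the array~\cite[Eq.~(1)]{SV}, and increasing a lag by exchanging a short spacing for a longer one.

In this letter, we add a reflection symmetry that reverses parity. It removes the lags at one end of the range and half of those in the middle, and a single exchange formula completes the proof. No table of cross-difference sets and no induction on the lag is required, and none of the cited results is used.

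\section{Coarray Concept and Notation}
Throughout, $[x,y]$ is the set of integers from $x$ to $y$, and sums and differences of sets are taken elementwise. A linear array is a finite set $\mathbb{L}$ of integers with smallest element $0$. Its IES sequence lists the distances between adjacent sensors from left to right, and $x^{(k)}$ stands for $k$ successive entries equal to $x$.

The DCA of $\mathbb{L}$ is $\mathbb{D}=\mathbb{L}-\mathbb{L}$, and its elements are called lags. Thus $\mathbb{D}=-\mathbb{D}$, and the nonnegative lags are the sums of blocks of adjacent spacings, the empty block included. The consecutive part $\mathbb{C}$ is the largest interval $[-L,L]$ contained in $\mathbb{D}$, and the uDOF is $|\mathbb{C}|=2L+1$. The weight $w(n)$ counts the sensor pairs at distance $n$; its first values serve as a measure of mutual coupling.

\section{The IMISC Array}
For $Q\ge10$ sensors, the maximum IES chosen in~\cite{IMISC} is
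\begin{equation}
M=4m,\qquad m=\left\lfloor\frac{Q+2}{6}\right\rfloor\ge2.
\label{M}
\end{equation}
Put $s=Q-M\ge0$, $a=2m-1$ and $b=2m+1$, so that
\begin{equation}
a+b=M,\qquad b-a=2,\qquad (m-1)b=ma-1.
\label{ab}
\end{equation}
The IMISC array $\mathbb{L}_{\text{IMISC}}$ is defined by the IES sequence
\begin{equation}
\mathbb{S}_{\text{IMISC}}=\big(2^{(m-1)},\,1,\,1,\,2m-2,\,a^{(m-2)},\,M^{(s)},\,b^{(m-1)},\,2^{(m)}\big).
\label{spacing}
\end{equation}

Let $\mathbb{K}=\{0,2,\dots,2m\}$, and let the \emph{backbone} $\mathbb{B}$ be the array with IES sequence
\begin{equation}
\big(a^{(m)},\,M^{(s)},\,b^{(m-1)}\big).
\label{backbone}
\end{equation}
The last sensor of $\mathbb{B}$ is at the odd position
\begin{equation}
T=ma+sM+(m-1)b=(s+m-1)M+a=MQ-\frac{3M^2}{4}-\frac{M}{2}-1.
\label{T}
\end{equation}
The first $m+2$ spacings in~(\ref{spacing}) place sensors at $\mathbb{K}\cup\{a,2a\}$. The following ones trace the backbone from $2a$ to $T$, and the last $m$ give $T+\mathbb{K}$. Hence
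\begin{equation}
\mathbb{L}_{\text{IMISC}}=\mathbb{K}\cup\mathbb{B}\cup(T+\mathbb{K}).
\label{structure}
\end{equation}
Moving the sensor at $2m$ to $T+b$ gives the mirror image of the array of~\cite{LST} mentioned in the Introduction.

\section{Analysis of IMISC}
This section states the main result of~\cite{IMISC}, derives the uDOF from it, and recalls the first three weights.

\subsection{Achievable uDOF}
\textit{Theorem (Shi, Li and de Lamare):} For every $Q\ge10$, the consecutive part of the DCA $\mathbb{D}_{\text{IMISC}}$ of the IMISC array is
\begin{equation}
\mathbb{C}_{\text{IMISC}}=[-(T+2),\,T+2],\qquad T+2=MQ-\frac{3M^2}{4}-\frac{M}{2}+1.
\label{consecutive}
\end{equation}

The new proof is given in the Appendix. It uses only $m\ge2$ and $s\ge0$, so~(\ref{consecutive}) holds for every multiple $M$ of $4$ with $8\le M\le Q$, and not just for the choice~(\ref{M}). Counting the elements of~(\ref{consecutive}) gives
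\begin{equation}
\text{uDOF}_{\text{IMISC}}=2T+5=2MQ-\frac{3M^2}{2}-M+3.
\label{uDOF1}
\end{equation}
Under~(\ref{M}) we have $Q=6m+r$ with $-2\le r\le3$, and $M=2(Q-r)/3$. Then~(\ref{uDOF1}) equals $\frac23(Q-r)(Q+r-1)+3$, that is,
\begin{equation}
\text{uDOF}_{\text{IMISC}}=\frac{2Q^2}{3}-\frac{2Q}{3}+
\begin{cases}
-1,&Q\equiv3,4\pmod 6,\\
5/3,&Q\equiv2,5\pmod 6,\\
3,&Q\equiv0,1\pmod 6.
\end{cases}
\label{uDOF2}
\end{equation}

\subsection{Weight Function}
For $m\ge3$, the blocks of~(\ref{spacing}) with sum $1$, $2$ or $3$ are the two entries $1$, the $2m-1$ entries $2$, the block $(1,1)$ and the block $(2,1)$. For $m=2$, the entry $2m-2$ contributes one more $2$ and the block $(1,2)$. In agreement with~\cite{IMISC}, it follows that
\begin{equation}
\big(w(1),w(2),w(3)\big)=
\begin{cases}
(2,\,2m,\,1),&Q\ge16,\\
(2,\,5,\,2),&10\le Q\le15.
\end{cases}
\end{equation}

\section{Numerical Example}
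To illustrate the Appendix, take $Q=10$. Then $m=s=2$, $a=3$, $b=5$, $M=8$, $T=27$, and
\begin{equation*}
\mathbb{K}=\{0,2,4\},\qquad\mathbb{B}=\{0,3,6,14,22,27\},\qquad T+\mathbb{K}=\{27,29,31\}.
\end{equation*}
Up to the reflection $n\mapsto27-n$, the interval $[0,27]$ consists of $0,1,\dots,6$ and $8,10,\dots,20$. The values $1,3,4,6,10,12,14,18,20$ are obtained by subtracting an element of $\mathbb{K}$ from the right end of their backbone gap. The other nonzero values exceed the left end of their gap by $2$, and the exchange formula~(\ref{exchange}) gives
\begin{equation*}
2=(T+2)-T,\qquad 5=b,\qquad 8=a+b=M,\qquad 16=a+M+b=2M.
\end{equation*}
Finally, $28=31-3$ and $29=29-0$ are lags, whereas $30$ is not. The uDOF is therefore $59$, as~(\ref{uDOF2}) predicts.

\section{Conclusion}
The consecutive part of the DCA of the IMISC array, and with it the exact uDOF, has been derived from one reflection and one exchange formula. The argument also shows why the design works. The two end ULAs supply mirror-image sets of lags, and the odd length of the backbone makes the mirror interchange even and odd lags.

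\appendices
\section{Consecutive Part in the DCA of IMISC}
Since the DCA is symmetric about $0$, it suffices to show that $0,1,\dots,T+2$ are lags and that $T+3$ is not.

\textit{Step 1: a reflection-invariant set of lags.} Let $\mathbb{G}=\mathbb{G}_1\cup\mathbb{G}_2\cup\mathbb{G}_3$, where
\begin{equation*}
\begin{gathered}
\mathbb{G}_1=\mathbb{B}-\mathbb{K},\qquad \mathbb{G}_2=(T+\mathbb{K})-\mathbb{B},\\
\mathbb{G}_3=\{ia+tM+jb:\ i\in[0,m],\ t\in[0,s],\ j\in[0,m-1]\}.
\end{gathered}
\end{equation*}
By~(\ref{structure}), $\mathbb{G}_1$ and $\mathbb{G}_2$ consist of lags. So does $\mathbb{G}_3$: replace $a+b$ by $M$ repeatedly until $i=0$, $j=0$ or $t=s$, at which point $(a^{(i)},M^{(t)},b^{(j)})$ is a block of~(\ref{backbone}). The reflection $n\mapsto T-n$ interchanges $\mathbb{G}_1$ and $\mathbb{G}_2$, and it acts on $\mathbb{G}_3$ by $(i,t,j)\mapsto(m-i,\,s-t,\,m-1-j)$. Hence it preserves $\mathbb{G}$.

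\textit{Step 2: every $n\in[0,T]$ lies in $\mathbb{G}$.} By Step~1, we may replace $n$ by $T-n$. If both numbers exceed $ma$, then both are smaller than $T-ma=ma+sM-1$, and one of them has the parity of $ma$ because $T$ is odd. So we may assume that
\begin{equation*}
\text{(i)}\ \ 0\le n\le ma,\qquad\text{or}\qquad\text{(ii)}\ \ ma<n<ma+sM\ \text{ and }\ n-ma\text{ is even}.
\end{equation*}
Thus $p\le n\le p'$ for adjacent backbone sensors $p=ia+tM$ and $p'$, where $t=0$, $i<m$, $p'=p+a$ in case~(i), and $i=m$, $t<s$, $p'=p+M$ in case~(ii).

The distances $n-p$ and $p'-n$ add up to $2m-1$ in case~(i), so one of them is even. In case~(ii), both are even and they add up to $4m$. In either case, $p'-n\in\mathbb{K}$, or $n-p=2k$ with $k\in[0,m-1]$. The first alternative gives $n\in\mathbb{G}_1$. In the second, $b=a+2$ gives
\begin{equation}
n=ia+tM+2k=
\begin{cases}
(i-k)a+tM+kb\ \in\mathbb{G}_3,&k\le i,\\
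\big(T+2(k-i)\big)-(T-ib)\ \in\mathbb{G}_2,&k>i.
\end{cases}
\label{exchange}
\end{equation}
The last line holds because $k>i$ forces $i<m$, so that $t=0$ and $T-ib\in\mathbb{B}$.

\textit{Step 3: the first hole.} Both $T+1=(T+2m)-a$ and $T+2=(T+2)-0$ are lags. Suppose that $T+3=x-y$ for sensors $x$ and $y$. Then $x>T$, so $x\in T+\mathbb{K}$, and $y=x-T-3$ is odd and at most $2m-3$. This is impossible, since by~(\ref{spacing}) the smallest odd sensor position is $2m-1$. This proves~(\ref{consecutive}). \hfill$\blacksquare$

\end{document}
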